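# DCOPs and Deadlocks: How Much Message Passing Does Exploration Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn to coordinate by message passing must often act before their messages converge. HEIST-c, the practical variant of the HEIST algorithm for MAB–DCOPs, acts after $c$ iterations. One might expect this to do harm only on instances that require long range coordination. We show that it damages exploration on every instance, and we find the exact number of iterations that prevents this. Consider pairwise utilities and at least three values per agent. If the coordination graph has a cycle, or is a tree of radius at least $c$, then on every Gaussian instance a group of agents deadlocks with positive probability, each waiting for the others to explore. Regret is therefore linear whenever the optimum is unique, even if finding it requires no coordination. If $c$ exceeds the radius, and ties are removed by a small random perturbation, every arm is sampled infinitely often. Both results hold for a wide class of exploration bonuses, however large. Finally, we give an algorithm that uses the same $c$ iterations and has logarithmic regret whenever they suffice for the problem with known utilities.

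**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Coordination, Multi-Armed Bandits, Max-Sum, Deadlock

## 1. INTRODUCTION

Sensor networks and robot teams often have to learn the value of their interactions while they operate. Stranders et al. [12] model this as a MAB–DCOP, a distributed constraint optimisation problem whose local utility functions are multi-armed bandits. Their algorithm, HEIST, uses the generalised distributive law [1] to find the joint action with the highest upper confidence bound (UCB). Their analysis requires messages to cross the whole network before every action. Since this is expensive, they also propose HEIST-c, which stops after $c$ iterations. They note that it loses the guarantee, but find that it performs well in experiments.

Truncation has an obvious cost: an agent may choose badly because it cannot see a distant utility function. This cost is present even when utilities are known, and it vanishes on easy instances. A learning team, however, has a second task. To sample a pair of values, two agents must decide to try that pair at the same time. We therefore ask: *how many iterations does it take for optimistic agents to keep exploring?*

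Existing analyses do not answer this question. HEIST's index reappears in ESCB [5] and MAUCE [2], and the regret bounds for such indices have been steadily sharpened [7, 11]. Sums of local UCBs are also well understood [10]. These results assume that the index is maximised exactly, or by an oracle with an approximation guarantee on every input [3, 6]. Truncated message passing has no such guarantee. The closest negative result that we know of is that of Wang and Chen [15], who construct one instance and one approximation oracle for which Thompson sampling fails.

The message passing literature bounds the quality of max-sum at its fixed points [13, 16], and it is known that agents can otherwise act on inconsistent assumptions about each other [17]. This work concerns known utilities. UCB bonuses have also been combined with a limited number of max-sum iterations in online planning [4, 9], where the combination is evaluated empirically. A bad input for max-sum does not by itself say anything about a learner, which might never generate that input, or might leave it after one more sample.

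We show that optimistic learners can generate such inputs on every instance, and then never leave them. Our contributions are these:

- We prove that the threshold for exploration is the **radius** of the coordination graph, taken to be infinite if there is a cycle. At or below it, deadlock has positive probability on every Gaussian instance. Above it, with perturbed ties, no arm is ever abandoned.
- We show that deadlock need not be rare. In large networks it affects a constant fraction of the agents with high probability. On some conflict-free instances, HEIST-c is certain to play the best joint action once and the worst one forever after.
- We give LOOKOUT, which uses $c$ iterations per step and departs from the output of max-sum on the true utilities only $O(\log T)$ times in expectation. Limited communication is thus compatible with efficient learning.

Section 2 fixes the model and Section 3 introduces the structures that cause deadlock. Section 4 states the threshold, Section 5 presents LOOKOUT, and Section 6 returns to published experiments. Section 7 concludes. All proofs are in the Appendix.

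## 2. PRELIMINARIES

### 2.1 MAB–DCOPs

Let $G=(V,E)$ be a finite, connected, simple graph with at least two edges. Each vertex $i$ is an agent with a finite domain containing $\{0,1,2\}$, and each edge is a local utility function. An *arm* is an edge together with a value for each of its endpoints. A joint action $x$ pulls one arm $x_e$ on each edge $e$.

Each arm $a$ has its own i.i.d. sequence of rewards with finite mean $\mu(a)$, and each pull reveals the next one. The sequences are independent. As in [12], every arm is sampled once at the start, and we number the later steps $t=1,2,\dots$. Let $n_t(a)$ and $\hat\mu_t(a)$ be the sample count and sample mean just before step $t$. If $x(t)$ is played at step $t$, the regret is

$$R(T)=T\max_x\sum_{e}\mu(x_e)-\mathbb E\sum_{t=1}^T\sum_e\mu(x_e(t)).$$

An arm is *starved* if it is pulled only finitely often. An instance is *conflict-free* if each edge has a unique best arm and one joint action pulls all of these arms.

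If $G$ is a tree, its radius is $r(G)=\min_o\max_k\operatorname{dist}(o,k)$. If $G$ has a cycle, we set $r(G)=\infty$.

### 2.2 Truncated Message Passing

Fix $c\ge1$. At each step, messages start from the identity and are updated $c$ times, as in Example 3 of [12]. One iteration carries information across one edge of $G$.

The result is described by the standard *computation tree* [16]. The nodes of the tree $T_i$ are the non-backtracking walks from $i$ of length at most $c$. Each node is a copy of the last vertex of its walk, and each tree edge is a copy of an edge of $G$. Let $N_i$ be the number of edges of $T_i$, and let $E_i\subseteq E$ be the set of edges that have a copy in it. If $G$ is a tree, $T_i$ is simply the ball of radius $c$ around $i$.

A *plan* $y$ of agent $i$ assigns a value to each node of $T_i$, and $y_i$ is its value at the root. A *table* $w$ assigns a number to each arm. We write $w(y)$ for the sum of $w$ over the arms that $y$ selects on the edges of $T_i$. After $c$ iterations on $w$, max-sum gives agent $i$ the marginal

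$$Z_i^w(s)=\max\{w(y):y_i=s\}.$$

## 3. OPTIMISTIC RULES AND TRAPS

Our results do not depend on the particular form of HEIST's confidence bound.

**DEFINITION 1.** *An* optimistic rule *is given by a number $\alpha>0$, a strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$, a positive sequence $f(t)\to\infty$, and multipliers $\omega_a\in[1,2]$. At step $t$, each agent plays the root value of one of its plans that maximises*

$$\hat\mu_t(y)+f(t)\,\varphi\big(v_t(y)\big),\qquad\text{where } v_t(a)=\omega_a\,n_t(a)^{-\alpha}.\tag{1}$$

*The rule is* unperturbed *if every $\omega_a$ equals 1.*

HEIST-c is the unperturbed rule with $\alpha=1$, $\varphi(v)=\sqrt v$ and $f(t)=u_{\rm range}\sqrt{2\ln(t+t_0)}$, where $t_0$ is the length of the initial phase. Here we take its pruning of messages to be lossless, as intended in Theorem 2 of [12]. Truncated max-sum on local UCBs has $\alpha=1/2$ and $\varphi(v)=v$. The multipliers serve only to remove ties between bonuses, much as [12] removes ties by perturbing the utilities.

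In the long run, the bonuses of starved arms dominate (1). An exact maximiser would then pull one of these arms, so starvation could not occur. The following object defeats that argument.

**DEFINITION 2.** *A* trap *on a graph $H$ is a table $u\ge0$ that vanishes on the arm $(0,0)$ of every edge and satisfies $Z_i^u(0)>Z_i^u(s)$ for every agent $i$ of $H$ and every $s\ne0$. The marginals are computed in $H$.*

In a trap, every agent strictly prefers 0 because it expects its neighbours to play something else. The team collects nothing.

**EXAMPLE 1.** Let $c=1$ and let $H$ be the path $1,2,3$. Give $(x_1,x_2)=(0,1)$ weight 3 and $(x_1,x_2)=(1,0)$ weight 2. Give $(x_2,x_3)=(2,0)$ weight 3 and $(x_2,x_3)=(0,1)$ weight 2. All other arms have weight 0. On the values $0,1,2$, the marginals of agents 1 and 3 are $(3,2,0)$, and that of agent 2 is $(4,3,3)$. The outer agents wait for the middle one, which waits for both of them.

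Write $\ell=\max(2,\,2c-1)$.

**LEMMA 1.** *(a) Every connected graph $H$ with $r(H)>c$ has a trap that also vanishes on all arms $(1,1)$. (b) The path with $\ell$ edges has a trap.*

## 4. THE DEADLOCK THRESHOLD

If $c\le r(G)$, then $G$ contains an induced cycle or an induced path with $\ell$ edges. Indeed, a shortest cycle is induced, and a tree of radius $r$ has diameter at least $2r-1$.

**THEOREM 1 (MAIN RESULT 1).** *Let $c\le r(G)$, and let $H$ be such a cycle or path. Suppose that the rewards are Gaussian, with arbitrary means and positive variances, and let $z$ be any joint action. Take an optimistic rule whose multipliers are equal, or sufficiently close, to 1. Then there is a step $\tau$ such that, with positive probability, every agent $i$ of $H$ plays $z_i$ at all steps after $\tau$.*

*In particular, if the optimal joint action is unique, then $\liminf_{T\to\infty}R(T)/T>0$.*

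The proof writes a trap into the sample *counts*. This is why the true means do not matter, and why a faster growing $f$ does not help. It also makes the deadlock permanent, since the arms that carry the trap are never pulled again. On a cyclic graph, the theorem applies to every fixed number of iterations.

One iteration beyond the radius changes the outcome.

**THEOREM 2 (MAIN RESULT 2).** *Let $c>r(G)$. For Lebesgue-almost every choice of multipliers, an optimistic rule almost surely pulls every arm infinitely often, on every instance.*

Suppose, then, that the multipliers are drawn independently and uniformly from $[1,1+\varepsilon]$ for a small $\varepsilon$. On every Gaussian instance,

$$\Pr(\text{some arm is starved})>0\quad\Longleftrightarrow\quad c\le r(G).$$

This threshold is about half the number of iterations needed for every agent to see the whole tree.

The probability given by the proof of Theorem 1 is very small. However, the event is local, so a large network has many independent chances to realise it.

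**COROLLARY 1.** *Fix $c$, an unperturbed rule, bounds on the degrees and domain sizes, and a compact set of Gaussian parameters with positive variances. There is $\rho>0$ such that the following holds for every such instance with $|V|$ large enough, and every joint action $z$. With probability at least $1-e^{-\rho|V|}$, at least $\rho|V|$ agents $i$ eventually play $z_i$ forever.*

Strictly below the radius, deadlock also occurs with bounded rewards, and it need not involve any bad luck.

**THEOREM 3.** *Let $c<r(G)$, and fix an unperturbed rule, for example HEIST-c with $u_{\rm range}=1$.*

*(a) There are non-degenerate intervals $I_a\subset[0,1]$ with the following property. If the rewards of each arm $a$ lie in $I_a$, then the instance is conflict-free, and the team plays the best joint action at step 1 and the worst joint action at every later step.*

*(b) If every reward distribution has support $[0,1]$, then for every joint action $z$, with positive probability the team plays $z$ at all steps $t\ge2$.*

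## 5. THE LOOKOUT ALGORITHM

An optimistic agent uses a single marginal to decide both what is best and what should be explored. LOOKOUT separates these decisions. An agent exploits only when a lower bound for one value exceeds the upper bounds for all others, as in elimination algorithms [8]. Otherwise it asks its whole neighbourhood to explore.

Assume that the rewards are $\sigma$-sub-Gaussian, and let $b_t(a)=\sigma\sqrt{6\ln(t+1)/n_t(a)}$.

**Algorithm 1.** LOOKOUT for agent $i$ at step $t$.

1. Run $c$ iterations of max-sum on the tables $\hat\mu_t+b_t$ and $\hat\mu_t-b_t$ in parallel, obtaining $Z_i^+$ and $Z_i^-$. Use one more bit per message to spread the alarms of step $t-1$ to distance $c$.
2. If some $s$ satisfies $Z_i^-(s)>Z_i^+(s')$ for all $s'\ne s$, become *sure* of $s$ for this step. Otherwise raise an *alarm*.
3. Play $s$ if sure of it and no agent within distance $c$, including $i$, raised an alarm at step $t-1$. Otherwise play an independent, uniformly random value.

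Let $x_i^\circ$ maximise $Z_i^\mu$, so that $x^\circ$ is the output of $c$ iterations of max-sum on the true means. Define the margin $\Delta_i=Z_i^\mu(x_i^\circ)-\max_{s\neq x_i^\circ}Z_i^\mu(s)$. Let $K$ be the largest number of arms on an edge.

**THEOREM 4 (MAIN RESULT 3).** *On any graph, if every $\Delta_i$ is positive, the expected number of pairs $(i,t)$ with $t\le T$ and $x_i(t)\ne x_i^\circ$ under LOOKOUT is at most*

$$\sum_{i\in V}(N_i+2)\left(\frac{192\,K\sigma^2N_i^2\ln(T+1)}{\Delta_i^2}+2K\ln(KN_i)+2KN_i+1\right).\tag{2}$$

If $x^\circ$ is optimal and the means lie in $[0,1]$, the regret is at most (2) times the maximum degree. This is $O(|V|\log T)$ when $c$, $K$, $\sigma$, the degrees and the inverse margins are bounded. On a conflict-free instance, $x^\circ$ is optimal with positive margins for every $c$. Thus, for $c\le r(G)$, every conflict-free Gaussian instance gives linear regret for HEIST-c and logarithmic regret for LOOKOUT.

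## 6. IMPLICATIONS FOR PUBLISHED EXPERIMENTS

The benchmark of [12] consists of trees with 15 agents, three values per agent, and Gaussian rewards. By Theorem 1, the variant HEIST-4 suggested there has linear regret on almost every benchmark instance whose tree has diameter at least 7.

The largest radius of a tree on 15 vertices is 7. Hence $c=8$ is the least number of iterations that excludes starvation on all such trees. This is also the value from which [12] reports no difference between HEIST-c and HEIST. We do not claim that deadlock explains that measurement, since the events we construct are too rare to appear in 64 runs.

One of the exploration schemes studied by Choudhury et al. [4] adds the edge bonuses only in the last round of messages. In our setting, this means summing $v_t$ in (1) over the edges at the root only. The proof of Theorem 1 then applies with the traps for $c=1$. This scheme can therefore deadlock on every graph considered here, however many iterations are used for the means. Their preferred scheme uses bonuses on individual values, and our theorems do not cover it.

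## 7. CONCLUSIONS AND FUTURE WORK

The number of iterations needed to solve a known DCOP depends on its utilities. The number needed to keep optimistic agents exploring depends only on the graph: it is the radius plus one, and on a cyclic graph no fixed number suffices. LOOKOUT shows that this requirement disappears once requests for exploration are sent explicitly.

Three questions remain. First, between the radius and the diameter we exclude starvation but do not determine the regret. Second, Theorem 2 uses the perturbation, and we do not know whether this is necessary. Third, our model does not cover damping, value propagation [17], or messages kept from one step to the next.

## 8. REFERENCES

[1] S. M. Aji and R. J. McEliece. The generalized distributive law. *IEEE Trans. Inf. Theory*, 46(2), 2000.

[2] E. Bargiacchi, T. Verstraeten, D. Roijers, A. Nowé, and H. van Hasselt. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*, 2018.

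[3] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.

[4] S. Choudhury, J. K. Gupta, P. Morales, and M. J. Kochenderfer. Scalable anytime planning for multi-agent MDPs. *AAMAS*, 2021.

[5] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge. Combinatorial bandits revisited. *NIPS*, 2015.

[6] T. Cuvelier, R. Combes, and E. Gourdin. Statistically efficient, polynomial time algorithms for combinatorial semi bandits. arXiv:2002.07258, 2020.

[7] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NIPS*, 2016.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

[9] M. F. L. Galesloot, T. D. Simão, S. Junges, and N. Jansen. Factored online planning in many-agent POMDPs. *AAAI*, 2024.

[10] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

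[11] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.

[12] R. Stranders, L. Tran-Thanh, F. M. Delle Fave, A. Rogers, and N. R. Jennings. DCOPs and bandits: Exploration and exploitation in decentralised coordination. *AAMAS*, 2012.

[13] M. Vinyals, J. Cerquides, A. Farinelli, and J. A. Rodríguez-Aguilar. Worst-case bounds on the quality of max-product fixed-points. *NIPS*, 2010.

[14] M. Wainwright, T. Jaakkola, and A. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. *Statistics and Computing*, 14, 2004.

[15] S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

[16] Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Trans. Inf. Theory*, 47(2), 2001.

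[17] R. Zivan and H. Peled. Max/min-sum distributed constraint optimization through value propagation on an alternating DAG. *AAMAS*, 2012.

## Appendix – Proofs

Given a table $u\ge0$, we call an arm *positive* or *zero* according to its weight.

### Proof of Lemma 1

**(a)** We use terms that cancel in the global sum, as in a reparametrisation [14], but fail to cancel at the boundary of a computation tree.

Call one of the values $0,1,2$ the *hub* and the other two the *twins* $s_+,s_-$:

- if $c$ is odd, the hub is 0, and $(s_+,s_-)=(1,2)$;
- if $c$ is even, the hub is 1, and $(s_+,s_-)=(0,2)$.

Let $N=\max_iN_i$, computed in $H$, and fix $0<\eta<1/(N+2)$. For each vertex $k$ of degree at least 2, choose non-zero integers $g_{k,e}$, one for each edge $e$ at $k$, that sum to zero. For a leaf $k$, set $g_{k,e}=0$. Put $h_{k,e}=g_{k,e}+\eta/\deg k$, so that $\sum_{e\ni k}h_{k,e}=\eta$.

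For each edge $e$ and each endpoint $k$, the arm with $k$ at $s_\pm$ and the other endpoint at the hub gets weight $W\pm h_{k,e}$. All other arms get weight 0, including $(0,0)$ and $(1,1)$.

For large $W$, every optimal plan uses only positive arms. Its levels therefore alternate between hubs and twins. Its weight is $N_iW$ plus one term for each twin node. That term is $\pm$ the sum of $h$ over the tree edges at the node, and the signs can be chosen independently. With the best sign, a twin at depth less than $c$ takes $s_+$ and contributes $\eta$. A twin at depth $c$ contributes $|h_{k,e}|$.

Since $r(H)>c$, there is a non-backtracking walk of length $c+1$ from $i$. So some node at depth $c$ is a copy of a vertex of degree at least 2. Placing twins at depth $c$ therefore gains at least $1-\eta$, whereas placing hubs there gains at most $(N+1)\eta<1-\eta$. Every optimal plan thus has twins at depth $c$. Its root is the hub if $c$ is odd, and $s_+$ if $c$ is even. In both cases the root value is 0.

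**(b)** Example 1 covers $c=1$. For $c\ge2$, write the path as $l_c,\dots,l_1,k_1,\dots,k_c$. On either side, pattern $P$ has value 0 at odd indices and 1 at even indices. Pattern $Q$ has the opposite values.

Set $\delta_1=0$. For $2\le j\le c$, set $\delta_j=2$ if $j\equiv c\pmod 2$, and $\delta_j=0$ otherwise. Assign the following weights, and weight 0 to all other arms:

- on $k_jk_{j+1}$ and $l_jl_{j+1}$, the arm of $Q$ gets $W$ and the arm of $P$ gets $W+\delta_{j+1}-\delta_j$;
- on $l_1k_1$, the arm $(1,1)$ gets 3;
- if $c$ is odd, the arms $(0,2)$ and $(2,0)$ on $l_1k_1$ get 2.

By symmetry it suffices to consider agent $k_s$. It sees its whole side, together with $l_1,\dots,l_j$ for $j=c-s+1$. For large $W$, an optimal plan uses a positive arm on each non-central edge.

If $j\ge2$, each side then follows $P$ or $Q$. After subtracting the multiples of $W$, the weights are:

| | $l$-side follows $P$ | $l$-side follows $Q$ |
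|---|---|---|
| $k$-side follows $P$ | $2+\delta_j$ | $2$ |
| $k$-side follows $Q$ | $\delta_j$ | $3$ |

If $s$ is odd, then $\delta_j=2$ and the $k$-side follows $P$. If $s$ is even, then $\delta_j=0$ and it follows $Q$. Either way $k_s$ takes the value 0.

If $j=1$, then $s=c$ and $l_1$ is unconstrained. Pattern $Q$ earns 3. Pattern $P$ earns 4 if $c$ is odd and 2 if $c$ is even. Again $k_s$ takes the value 0. □

### Realising a trap as sample counts

The counts on adjacent edges cannot be chosen independently, so the next step needs an argument.

**LEMMA 2.** *Let $H$ be an induced cycle, or an induced path with $\ell$ edges, in $G$. Let $F\supseteq E(H)$ be a set of edges. Then $H$ has a trap $u$, extended by zero outside $H$, with the following property. For each integer $M\ge1$ there is a finite sequence of joint actions such that the resulting counts $n^M(a)$ satisfy $(M/n^M(a))^\alpha\to u(a)$ as $M\to\infty$, for every arm $a$ of $F$.*

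*Proof.* We first find a trap with two properties:

1. Each zero arm of $H$, and each value of each vertex of $H$, occurs in an assignment to $H$ that pulls no positive arm.
2. There are numbers $\xi_x\ge0$, indexed by assignments to $H$, such that $\sum_{x\text{ pulls }a}\xi_x=u(a)^{-1/\alpha}$ for every positive arm $a$.

*Paths.* Take the trap of Lemma 1(b). On every edge, each value of either endpoint belongs to some zero arm. Any arm can therefore be extended in both directions using only zero arms. This gives both properties.

*Cycles.* Number the vertices cyclically. In Lemma 1(a), take $g_{k,e}=1$ on the edge from $k$ to $k-1$, and $g_{k,e}=-1$ on the edge from $k$ to $k+1$. A positive arm is *left* or *right* according to which of these two edges of its twin endpoint it lies on.

Let $\Phi(W,h)=(W+h)^{-1/\alpha}+(W-h)^{-1/\alpha}$. On right arms, replace $W$ by a number $W'$ satisfying

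$$\Phi(W',-1+\eta/2)=\Phi(W,1+\eta/2)=:\Phi_0 .$$

By the intermediate value theorem, such a $W'$ exists in $[W-4,W+4]$ when $W$ is large. Each computation tree is a path with $2c$ edges, and each alternating plan uses $c$ left arms and $c$ right arms. The change therefore preserves the ranking of alternating plans, and for large $W$ we still have a trap.

A zero arm either has no hub or has no twin. In the first case set all other vertices to $s_+$, and in the second set them to the hub. Every value belongs to a zero arm, so property 1 holds.

For property 2, set $k$ and $k+1$ to twins, with any signs, and set all other vertices to the hub. This pulls exactly two positive arms, a left arm $a$ of $k$ and a right arm $a'$ of $k+1$. Give this assignment the coefficient $u(a)^{-1/\alpha}u(a')^{-1/\alpha}/\Phi_0$. Summing over the sign of the other twin gives the required total for each arm.

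*The sequence.* Play each assignment $x$ exactly $\lfloor M\xi_x\rfloor$ times. Then, for each zero arm of $F$, play $M^2$ times a joint action that pulls this arm and no positive arm. Such an action exists by property 1, because an edge outside the induced subgraph $H$ has at most one endpoint in $H$. A positive arm ends with count $Mu(a)^{-1/\alpha}+O(1)$, and a zero arm ends with count at least $M^2$. □

### Proof of Theorem 1

Relabel the values so that $z=\mathbf 0$. Let $F=\bigcup_{i\in V(H)}E_i$, let $V'$ be the set of endpoints of $F$, and let $F'=\bigcup_{i\in V'}E_i$. Put $N=\max_{i\in V'}N_i$, and take $u$ from Lemma 2.

*Step 1: counts that sustain a deadlock.* For $i\in V(H)$, delete from $T_i$ all copies of edges outside $H$. These edges have weight 0 in every plan. The component of the root is the computation tree of $i$ in $H$, and the other components add a constant to $Z_i^u$. The strict preferences of the trap therefore hold in $G$ as well. Writing $A_i=Z_i^u(0)$, there is $\gamma>0$ with

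$$Z_i^u(s)\le A_i-\gamma\qquad(i\in V(H),\ s\ne0).$$

Take $M$ large and let $\lambda=M^{-\alpha}$. If the multipliers are close enough to 1, then after the sequence of Lemma 2,

$$|v_t(a)/\lambda-u(a)|\le\gamma/(3N)\quad\text{for every arm $a$ of }F.\tag{3}$$

Further pulls of zero arms preserve (3). When (3) holds, some plan of $i$ with root value 0 has $v_t(y)\ge\lambda(A_i-\gamma/3)$. Every plan with another root value has $v_t(y)\le\lambda(A_i-2\gamma/3)$. Define

$$\kappa=\min_{i\in V(H)}\Big[\varphi\big(\lambda(A_i-\gamma/3)\big)-\varphi\big(\lambda(A_i-2\gamma/3)\big)\Big]>0 .$$

By the strong law of large numbers, we can choose $C\ge1$ as follows. For each arm of $F$, with probability at least $1/2$, all running averages of an i.i.d. sequence from its distribution lie in $[-C,C]$.

Append copies of $\mathbf 0$ to the sequence until its length $\tau$ satisfies $f(t)\kappa>2NC$ for all $t>\tau$. Call the resulting sequence, restricted to $V'$, the *schedule*. We have shown:

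> (∗) If $t>\tau$, condition (3) holds, and all sample means on $F$ lie in $[-C,C]$, then every agent of $H$ plays 0 at step $t$.

*Step 2: rewards that enforce the schedule.* Choose

$$\Lambda>2+2N+\varphi(2N)\max_{t\le\tau}f(t).$$

For an arm $a$ of $F$, let $t_1<\dots<t_k$ be the steps at which the schedule pulls it, and set $t_{k+1}=\tau+1$. Let $\mathcal E$ be the event that all of the following hold.

- For each arm of $F$ and each $j\le k+1$, the average of its first $j$ rewards is within 1 of $\Lambda(\tau+1-t_j)$.
- For each arm of $F$, all running averages of its rewards from number $k+2$ onwards lie in $[-C,C]$.
- For each arm of $F'\setminus F$, its first $\tau$ rewards lie in $[-1,1]$.

The first and third conditions confine finitely many Gaussian variables to a set with non-empty interior. The second is independent of them. Hence $\Pr(\mathcal E)>0$.

We claim that on $\mathcal E$ the agents of $V'$ follow the schedule. Suppose that they have done so before step $t\le\tau$. Each arm of $F$ then has sample mean within 1 of $\Lambda(\tau+1-t')$, where $t'\ge t$ is its next scheduled step, or $\tau+1$ if there is none. On each edge of $F$, the arm scheduled at $t$ thus leads every other arm by at least $\Lambda-2$.

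Fix $i\in V'$. Let $y^*$ be a plan that gives each copy of a vertex of $V'$ its scheduled value, and let $y$ be a plan with a different root value. On copies of edges of $F$, the plan $y^*$ is never behind in sample mean, and on at least one edge at the root it leads by $\Lambda-2$ or more. It loses at most $2N$ on the other edges, and at most $f(t)\varphi(2N)$ in bonus. So $y^*$ has the larger index, which proves the claim.

*Step 3: permanence.* On $\mathcal E$, condition (3) holds at step $\tau+1$, and the sample means on $F$ then lie in $[-1,1]$. Every later sample mean on $F$ is a convex combination of such a value and a number in $[-C,C]$. By (∗), the agents of $H$ play 0. Whatever the other agents do, only zero arms are pulled, so (3) still holds. By induction, the agents of $H$ play 0 forever.

Finally, suppose that the optimum is unique, and choose $z$ to differ from it on $H$. If $\Delta>0$ is the gap to the second best joint action, then $R(T)\ge\Pr(\mathcal E)\,\Delta\,(T-\tau)$. □

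### Proof of Corollary 1

Balls of fixed radius have bounded size. For large $|V|$, every vertex therefore starts a shortest path with $\ell$ edges, and such a path is induced. A greedy choice gives $\Omega(|V|)$ of these paths at pairwise distances greater than $4c$.

The event $\mathcal E$ of a path depends only on the rewards on its set $F'$, and it forces deadlock regardless of all other rewards. All endpoints of $F'$ lie within distance $2c$ of the path. These sets are thus disjoint, and the events are independent.

The construction of $\mathcal E$ depends only on $C$, which can be chosen uniformly, and on the graph $F'$ with its marked path and domain sizes. There are finitely many such graphs up to isomorphism. By compactness of the parameter set, $\Pr(\mathcal E)$ has a uniform positive lower bound. The Chernoff bound completes the proof. □

### Proof of Theorem 2

Here $G$ is a tree. Exclude the multipliers that satisfy a relation $\sum_a\epsilon_a\omega_an_a^{-\alpha}=0$, with positive integers $n_a$ and with $\epsilon_a\in\{-1,0,1\}$ not all zero. These form a countable union of hyperplanes, which has measure zero.

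Almost surely all sample means stay bounded. Fix such an outcome and suppose that some arm is starved. Let $u(a)=\lim_tv_t(a)$, so that the positive arms are exactly the starved arms. There are finitely many plans, $\varphi$ is strictly increasing, and $f(t)\to\infty$. Hence at all sufficiently late steps, each agent's chosen plan maximises $u$. Fix such a step at which no starved arm is pulled.

Call a set of starved arms *compatible* if one joint action pulls all of them. For $B\subseteq E$, let $S(B)$ be the compatible set on $B$ of largest total weight. It is unique by the choice of multipliers. The starved arms in the plan of agent $i$ are exactly $S(E_i)$. It therefore suffices to find an arm on an edge $kl$ that lies in both $S(E_k)$ and $S(E_l)$. Both agents would play its values, a contradiction.

Root the tree at a centre $o$, so that all depths are at most $c-1$. The set $S=S(E)$ is non-empty. Choose $a\in S$ on an edge $kl$, with $k$ the parent of $l$, so that the depth of $k$ is minimal. If $k=o$, then $E_k=E_l=E$ and we are done.

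Otherwise let $j$ be the parent of $k$. Let $B'$ consist of the edge $jk$ and all edges below $k$, and let $S'$ be the part of $S$ on $B'$. By minimality, no arm of $S$ involves $j$. Moreover, $j$ is the only vertex that $B'$ can share with the other edges.

It follows that $(S\setminus S')\cup S(B')$ is compatible. By the optimality of $S$ and uniqueness, $S'=S(B')$.

Now take any $B\supseteq B'$, and replace the part of $S(B)$ on $B'$ by $S'$. The result is compatible, because $S'$ does not involve $j$. Its weight is no smaller, because $S'=S(B')$. By uniqueness, $a\in S'\subseteq S(B)$.

Finally, every vertex below $k$ is within distance $c-2$ of $k$, and so within $c-1$ of $l$. The vertex $j$ is within distance $2\le c$ of both. Hence $E_k$ and $E_l$ both contain $B'$, and $a\in S(E_k)\cap S(E_l)$. □

### Proof of Theorem 3

Take the trap $u$ of Lemma 1(a) on all of $G$. Let $\gamma>0$ be its smallest margin, and let $N=\max_iN_i$. Define a table $\theta$ equal to $-1$ on the arms $(0,0)$, to $1+\max u$ on the arms $(1,1)$, and to $u$ elsewhere. Put

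$$\kappa=\min_i\big[\varphi(N_i)-\varphi(N_i-1+2^{-\alpha})\big]>0 .$$

Plans that use only arms of count 1 have the largest possible bonus. Any other plan falls short of it by at least $f(t)\kappa$.

**(a)** Let $I_a$ have centre $\frac12+\beta\theta(a)$ and half-length $\beta\min(1,\gamma)/(3N)$. Choose $\beta>0$ so small that these intervals lie in $[0,1]$ and their union has diameter less than $\kappa\inf_tf(t)/N$. Then the sample means cannot make up a bonus deficit of $f(t)\kappa$.

On each edge, $(1,1)$ is the unique best arm and $(0,0)$ the unique worst, for both the true means and the sample means. At step 1 all bonuses are equal, so the team plays $\mathbf 1$.

Let $t\ge2$, and suppose that the team has played $\mathbf 0$ at steps $2,\dots,t-1$. All arms other than $(0,0)$ and $(1,1)$ have count 1. Let $y^*$ be a plan of agent $i$ that maximises $u$. It has root value 0 and uses only positive arms, so its bonus is maximal.

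Let $y$ be a plan with another root value. If $y$ uses an arm $(1,1)$, which has count 2, then it loses to $y^*$ by the choice of $\beta$. Otherwise

$$\theta(y)\le u(y)\le u(y^*)-\gamma=\theta(y^*)-\gamma .$$

In this case $\hat\mu_t(y^*)-\hat\mu_t(y)\ge\beta\gamma-2\beta\gamma/3>0$, and again $y$ loses. The team therefore plays $\mathbf 0$ at step $t$.

**(b)** Relabel so that $z=\mathbf 0$. Choose $t_1\ge3$ with $f(t)\kappa>N$ for all $t\ge t_1$. With positive probability, the first $t_1$ rewards of every arm $a$ lie in $I_a$. The team then behaves as in (a) up to step $t_1$.

From then on, the arms $(0,0)$ and $(1,1)$ have count at least 2. A plan that uses one of them loses to $y^*$ whatever the sample means in $[0,1]$ are. The remaining plans are compared on their first rewards alone, exactly as in (a). By induction, the team plays $\mathbf 0$ forever. □

### Proof of Theorem 4

Call step $t$ *valid* for agent $i$ if $|\hat\mu_t(a)-\mu(a)|\le b_t(a)$ for every arm $a$ of $E_i$. There are at most $KN_i$ such arms, and each has at most $t$ possible counts. By the sub-Gaussian tail bound, the expected number of invalid steps is at most

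$$KN_i\sum_{t\ge1}2t(t+1)^{-3}\le2KN_i .$$

At a valid step, let $b$ be the largest value of $b_t$ on these arms. Then

$$Z_i^\mu-2N_ib\;\le\; Z_i^-\;\le\; Z_i^\mu\;\le\; Z_i^+\;\le\; Z_i^\mu+2N_ib .$$

So $i$ can be sure only of $x_i^\circ$, and it is sure if $4N_ib<\Delta_i$. For $t\le T$, this holds once all counts on $E_i$ exceed

$$m_i=96\,\sigma^2N_i^2\ln(T+1)/\Delta_i^2 .$$

At the step after each alarm of $i$, all endpoints of $E_i$ play fresh uniform values. Call this a *draw*, and extend the draws to an infinite i.i.d. sequence if necessary. A draw pulls any given arm of $E_i$ with probability at least $1/K$. Let $J$ be the number of draws needed to pull every such arm $\lfloor m_i\rfloor$ times. With the initial samples, all counts then exceed $m_i$.

A geometric variable $Y$ with success probability $1/K$ satisfies

$$\mathbb E\,e^{Y/(2K)}=\frac{1/K}{e^{-1/(2K)}-1+1/K}\le2 .$$

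Summing over the arms gives $\mathbb E\,e^{J/(2K)}\le KN_i2^{m_i}$. By Jensen's inequality, $\mathbb EJ\le2K(m_i+\ln(KN_i))$.

At least $j-2$ draws are complete before the step of the $j$-th alarm. Hence, up to step $T$, alarms after the first $J+1$ occur only at invalid steps. Call a step *troubled* for $i$ if it is invalid or $i$ raises an alarm at it. The expected number of troubled steps up to $T$ is at most

$$2Km_i+2K\ln(KN_i)+2KN_i+1 .$$

If an agent departs from $x^\circ$ at step $t$, then either $t$ is troubled for that agent, or some agent within distance $c$ raised an alarm at step $t-1$. At most $N_i+1$ agents lie within distance $c$ of $i$. Each troubled step of $i$ thus accounts for at most $N_i+2$ departures, and summing over $i$ gives (2). □
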